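# Convexifying Worst-Case Distorted Utility: A Dimension-Free Covariance Factor for Quasiconcave and Quasiconvex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service credits, capital charges and similar liabilities apply a nonlinear utility to an uncertain cost and then weight its quantiles. Their worst case under mean–covariance ambiguity is a nonconvex problem. The usual remedy, replacing the distortion by its convex envelope, can fail once the loss is not concave. We take the envelope in the moment matrix instead. For any finite set of weighted percentiles, this gives a convex program that bounds the worst case from above and is exact for concave losses and for a single percentile. Our main theorem limits its conservatism for quasiconcave and quasiconvex losses, which include every nondecreasing utility of a concave or convex cost. The bound is at most the true worst case over distributions whose second moment about the nominal mean is at most $c$ times the nominal covariance, with $c=32.4$ and $c=396$, respectively. These constants do not depend on the dimension, the utility or the percentiles, and for nonnegative losses the guarantee extends to every distortion. For general losses in dimension $d$, the best factor for this program has order $\log d/\log\log d$. For tiered polyhedral losses the program is semidefinite and of polynomial size, while achieving any fixed factor below $4/3$ is NP-hard.

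## 1. Introduction

A firm that reserves capacity or writes a service contract is often charged according to a few percentiles of an uncertain cost, through a schedule with thresholds, tiers and caps. The cost $f(\xi)$ depends on risk factors $\xi\in\mathbb R^d$, of which the firm knows the mean $\mu$ and covariance $\Sigma$. Its exposure is the worst-case distorted utility (DU)

$$
\sup_{\mathbb E\xi=\mu,\ \operatorname{Cov}\xi=\Sigma}\ \int_0^1 U\big(F_{f(\xi)}^{-1}(u)\big)\,\mathrm d\varphi(u), \tag{1}
$$

where $U$ is a nondecreasing utility and $\varphi$ is a distortion. We call $L=U\circ f$ the loss.

The main tool for problem (1) is the convex-envelope principle: for concave losses, under suitable conditions, one may convexify $\varphi$ without changing the value. Thresholds and tiers destroy concavity. Li, Peng, Shao and Teo (2026) therefore work directly with the nonconvex problem. For $d=1$ they derive first-order conditions for general pairs $(U,\varphi)$, and they show that treating several percentiles jointly can save capacity compared with bounding each one separately.

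This leaves a global question. Is there a convexification with a guarantee for every utility and every distortion, and does the guarantee survive when there are many risk factors? We show that the answer is yes when $f$ is convex or concave, provided that the error is measured in the covariance. The corresponding guarantee in the value is ruled out by an inapproximability result.

**Literature review.** Worst-case values of a single percentile or probability have semidefinite representations (El Ghaoui et al. 2003, Vandenberghe et al. 2007, Zymler et al. 2013). We borrow from this work the device of splitting a moment matrix among regions. Li (2018) treats law-invariant coherent risk measures. Shao and Zhang (2024), Pesenti et al. (2025) and Cai et al. (2025) establish the convex-envelope principle for linear and concave losses. Jin et al. (2025) observe that it typically fails for their finite-state ambiguity sets. Liu et al. (2026) study envelope approximations under Wasserstein ambiguity, and Gao et al. (2026) develop convex formulations in distribution and quantile space. A revised version of Li et al. (2026) also obtains global solutions for convex piecewise-linear losses of a scalar, under explicit conditions. Table 1 compares the closest results.

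| Reference | Dimension | Loss | Distortion | Guarantee |
|---|---|---|---|---|
| El Ghaoui et al. (2003) | any | linear | one percentile | exact |
| Shao and Zhang (2024) | 1 | linear | general | exact |
| Cai et al. (2025) | any | concave | zero near the origin | exact |
| Li et al. (2026) | 1 | locally Lipschitz | bounded density and atoms | necessary conditions in general |
| This paper | any | quasiconcave or quasiconvex | finitely many atoms; general if $L\ge0$ | universal covariance factor |

*Table 1. Worst-case DU under second-moment information.*

Judging a safe approximation by how much the uncertainty must be enlarged to justify it follows Ben-Tal and Nemirovski (2002). Our proof rounds a fractional allocation of covariance. Excluding oversized items and then rounding without losing value is an idea from scheduling (Shmoys and Tardos 1993). Dimension-free selection of vectors goes back to Bourgain and Tzafriri (1987), with later developments by Vershynin (2001), Batson et al. (2012), Marcus et al. (2015) and Lau and Zhou (2020). Lemma 2 below belongs to that family. Our argument for quasiconvex losses adapts a truncate-and-iterate scheme of the kind used by Haagerup and Musat (2007).

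**Contributions.** There are three.

(1) *A convexification for arbitrary utilities.* We rewrite the worst case exactly as an allocation of the moment matrix among ranks and convexify that allocation. For nonnegative losses, the resulting bound is at least as tight as both the convex-envelope bound and the per-percentile bound.

(2) *A dimension-free guarantee and its limits.* The bound is tight up to a universal covariance factor for quasiconcave and quasiconvex losses. Neither earlier bound has this property, even when $d=1$. We determine the order of the factor for general losses and show that achieving a fixed factor below $4/3$ is NP-hard.

(3) *Computation and decisions.* For tiered polyhedral losses the bound is a semidefinite program. For losses that are quasiconcave in $\xi$ and convex in a decision, we obtain a convex program for the robust decision with the same guarantee.

Section 2 sets up the problem, Section 3 states the theory, and Section 4 treats computation and decisions. Section 5 concludes. All proofs are in the appendices.

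## 2. Problem Statement

Throughout, $L:\mathbb R^d\to\mathbb R$ is Borel and bounded on bounded sets, and $\Sigma\succ0$. The loss is *quasiconcave* if every set $\{L\ge t\}$ is convex, and *quasiconvex* if every set $\{L\le t\}$ is convex. An affine change of variables preserves both properties, so we take $\mu=0$ and $\Sigma=I$.

We begin with finitely many percentiles. General distortions are treated in Section 3.3.

**Definition 1 (DU).** Fix tail probabilities $0=p_0<p_1<\dots<p_J<1$ and weights $w_1,\dots,w_J\ge0$. For a law $P$ on $\mathbb R^d$, let

$$
t_P(p):=\max\{t:P(L\ge t)\ge p\},\qquad M(P):=\sum_{j=1}^J w_j\,t_P(p_j).
$$

This is the named-percentile criterion of Li et al. (2026), with the upper-quantile convention of their capacity model. All statements are homogeneous in $w$, so we do not normalize the weights.

For a finite measure $\lambda$ on $\mathbb R^d$, write

$$
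S(\lambda):=\int zz^\top\,\mathrm d\lambda(z),\qquad
\Gamma(\lambda):=\int\binom1z\binom1z^{\!\top}\mathrm d\lambda(z).
$$

The corner entry $\Gamma(\lambda)_{00}$ is the mass of $\lambda$.

**Definition 2 (Moment constraints).** For $c>0$, let

$$
V(c):=\sup\{M(P):\mathbb E_P\xi=0,\ S(P)=cI\},\qquad
W(c):=\sup\{M(P):S(P)\preceq cI\}.
$$

Our target is $V(1)$. The set defining $W(c)$ also lets the mean move, as in Delage and Ye (2010). The next lemma relates the two and allows us to work with measures of any mass.

**Lemma 1 (Completion).** *Let $\lambda$ be a finite measure.*

*(a) If $\lambda$ has mass less than one and $\Gamma(\lambda)\preceq I$, then $\lambda\le P$ for some law $P$ with $\Gamma(P)=I$.*

*(b) If $S(\lambda)\preceq cI$ and $\lambda(L\ge s_j)\ge p_j$ for all $j$, then $\sum_jw_js_j\le W(c)$.*

*(c) $V(c)\le W(c)\le V\big(c/(1-p_J)\big)$.*

## 3. Main Results

### 3.1. The covariance envelope

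Consider a portion of the distribution with mass $m\in(0,1)$. Its moment matrix lies in

$$
\mathcal K_m:=\{B:0\preceq B\preceq I_{d+1},\ B_{00}=m\}.
$$

**Definition 3 (Covariance envelope).** For $B\in\mathcal K_m$, let

$$
\ell(B):=\sup\{t:\text{some measure }\lambda\text{ of mass }m\text{ on }\{L\ge t\}\text{ has }\Gamma(\lambda)\preceq B\}.
$$

The covariance envelope $\hat\ell$ is the concave envelope of $\ell$ on $\mathcal K_m$. That is, $\hat\ell(B)$ is the supremum of $\sum_ay_a\ell(B^a)$ over finite convex combinations $B=\sum_ay_aB^a$ with $B^a\in\mathcal K_m$.

Thus $\ell(B)$ is the highest loss level that the moment budget $B$ can sustain. It is bounded on $\mathcal K_m$. Indeed, if $(m,b^\top)$ is the first row of $B$, the point mass $m\delta_{b/m}$ is admissible, and every admissible measure charges the ball $\{m|z|^2\le d\}$.

Our relaxation is the convex program

$$
\begin{aligned}
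R:=\sup\quad&\sum_{j=1}^Jw_jt_j\\
\text{subject to}\quad&0=B_0\preceq B_1\preceq\dots\preceq B_J\preceq I,\qquad (B_j)_{00}=p_j,\\
&t_1\ge\dots\ge t_J,\qquad t_j\le\hat\ell(B_j-B_i)\quad(0\le i<j\le J).
\end{aligned}\tag{2}
$$

Here $B_j$ represents the moments of the worst fraction $p_j$ of outcomes.

We compare $R$ with the two standard bounds. Let $g^*$ be the least concave majorant on $[0,1]$ of $g(s)=\sum_jw_j\mathbf 1_{\{s\ge p_j\}}$. The per-percentile bound and, for $L\ge0$, the convex-envelope bound are

$$
R_{\rm pct}:=\sum_jw_j\sup_{\Gamma(P)=I}t_P(p_j),\qquad
R_{\rm env}:=\sup_{\Gamma(P)=I}\int_0^1t_P(p)\,\mathrm dg^*(p).
$$

**Proposition 1 (Validity and exactness).**

*(a) Program (2) with $\ell$ in place of $\hat\ell$ has value $V(1)$. Hence $V(1)\le R$.*

*(b) $R\le R_{\rm pct}$. If $L\ge0$, then also $R\le R_{\rm env}$.*

*(c) $R=V(1)$ if $L$ is concave or if $J=1$.*

### 3.2. Tightness under finitely many percentiles

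**Theorem 1 (Dimension-free convexification).** *For all percentiles and weights as in Definition 1,*

$$
V(1)\le R\le W(c)\le V\!\left(\frac{c}{1-p_J}\right),
$$

*where $c$ may be chosen as follows.*

*(a) If $L$ is quasiconcave, $c=32.4$.*

*(b) If $L$ is quasiconvex, $c=396$.*

*(c) For general $L$, $c=4u+12$ for any $u\ge2$ with $d(2e/u)^u\le1/2$. In particular, one may take $c=O(\log d/\log\log d)$ as $d\to\infty$.*

For example, let $f$ be concave, let $U$ be any nondecreasing function, and let all percentiles be at or above the 90th. Then $V(1)\le R\le V(36)$. The convex program is no more conservative than multiplying all standard deviations by six, however many risk factors, tiers and percentiles there are.

The proof first groups the percentiles into *scales*. Put $j_0=0$ and $j_1=1$, and let $j_{k+1}$ be the first index $j$ with $p_j\ge2p_{j_k}$, as long as one exists. Scale $k$ consists of the indices from $j_k$ to $j_{k+1}-1$, and the last scale ends at $J$. Define

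$$
m_k:=p_{j_k}-p_{j_{k-1}},\qquad \omega_k:=\sum_{j\in\text{scale }k}w_j. \tag{3}
$$

A solution of (2) gives each scale a lottery over stress scenarios. Each scenario fits within the covariance budget by itself, and the lotteries together fit in expectation. The task is to choose one outcome per scale without losing value. Independent sampling gives part (c), but in high dimension it can overload some direction.

For quasiconvex losses, we shrink the overloaded directions and show that what has been removed is cheaper to realize in a further round. For quasiconcave losses, each scenario can be collapsed to a point, and we use the following lemma.

**Lemma 2 (Sampling under a spectral cap).** *Let $v_1,\dots,v_n\in\mathbb R^d$ have norm at most one, and let $x_1,\dots,x_n\ge0$ satisfy $\sum_ax_av_av_a^\top\preceq\rho I$. For every $u>\rho+1$ there are random nonnegative integers $N_1,\dots,N_n$ such that $\sum_aN_av_av_a^\top\prec uI$ always holds and, for every $E\subseteq\{1,\dots,n\}$,*

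$$
\mathbb P(N_a=0\text{ for all }a\in E)\le\exp\Big(-\Big(1-\frac1{u-\rho}\Big)^2\sum_{a\in E}x_a\Big).
$$

The sample meets every set of indices at least as often as a thinned Poisson sample does, and it never violates the cap.

### 3.3. Tightness under general distortion functions

Let $\varphi:[0,1]\to[0,1]$ be nondecreasing and right-continuous, with $\varphi(0)=0$ and $\varphi(1)=1$. Put $g_\varphi(p)=1-\varphi(1-p)$. For $L\ge0$, define

$$
M_\varphi(P):=\int_0^\infty g_\varphi\big(P(L>t)\big)\,\mathrm dt.
$$

For continuous $U$, this is the objective of (1) with the usual lower quantile. Define $V_\varphi$ and $W_\varphi$ as in Definition 2. Let $R_\varphi$ be the supremum over $n$ of the values of (2) with $p_j=j2^{-n}$ and $w_j=g_\varphi(p_j)-g_\varphi(p_{j-1})$ for $1\le j<2^n$.

**Corollary 1 (General distortions).** *Let $L\ge0$ and let $c$ be as in Theorem 1. Then $V_\varphi(1)\le R_\varphi\le W_\varphi(c)$, with infinite values allowed. If $\varphi$ is convex, then $R_\varphi=V_\varphi(1)$. If $\varphi$ vanishes on $[0,\alpha]$ for some $\alpha>0$, then $W_\varphi(c)\le V_\varphi(c/\alpha)$.*

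### 3.4. Limits of convexification

**Theorem 2 (Lower bounds).**

*(a) For every $c\ge1$ and $K>0$, there is an instance with $d=1$ and a bounded nondecreasing loss $L\ge0$ such that $\min\{R_{\rm pct},R_{\rm env}\}>K\,W(c)$.*

*(b) There is an absolute constant $a>0$ such that, for every sufficiently large $d$, some instance with a bounded loss has $R>W(a\log d/\log\log d)$.*

*(c) Consider quasiconcave losses $L\ge0$ with finitely many values, whose nontrivial superlevel sets are polytopes given as convex hulls of rational points. For every fixed $c\in[1,4/3)$, computing a number in $[V(1),W(c)]$ is NP-hard. For every fixed $\varepsilon\in(0,1)$, approximating $V(1)$ within a factor $J^{1-\varepsilon}$ is NP-hard.*

Part (a) shows that Theorem 1 cannot be obtained by taking the better of the two standard bounds. Part (b) shows that Theorem 1(c) has the right order for program (2). Part (c) explains why we measure the error in the covariance and why the factor cannot be brought arbitrarily close to one by an efficient method.

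## 4. Solution algorithm and robust decisions

### 4.1. Implementation via semidefinite programming

Call $L$ *tiered polyhedral* if it takes finitely many values $h_1>\dots>h_K$ and each set $\{L\ge h_k\}$ is given as a finite union of polyhedra $P_{kl}$. Auxiliary variables are allowed in their descriptions. This class contains every nondecreasing right-continuous step function, with finitely many steps, of a maximum or minimum of finitely many affine functions. It also contains the losses in Theorem 2(c).

For a polyhedron $P=\{z:Fz+Gs\le e\text{ for some }s\}$, let

$$
\mathcal M(P):=\left\{\begin{pmatrix}m&b^\top\\ b&A\end{pmatrix}\succeq0:\ Fb+Gs\le me\text{ for some }s\right\}.
$$

**Proposition 2 (Semidefinite representation).** *If $L$ is tiered polyhedral and $B\in\mathcal K_m$, then $\hat\ell(B)$ is the maximum of $\sum_ky_kh_k$ subject to*

$$
Y_{kl}\in\mathcal M(P_{kl}),\qquad \sum_{k,l}Y_{kl}=B,\qquad \sum_lY_{kl}\preceq y_kI,\qquad \sum_l(Y_{kl})_{00}=y_km .
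$$

*Hence, if there are $n$ polyhedra in total, (2) is a semidefinite program with $O(J^2n)$ blocks of order $d+1$.*

A bounded continuous schedule $U$ can be rounded down to multiples of $\delta$. This changes each of $V$, $W$ and $R$ by at most $\delta\sum_jw_j$.

### 4.2. Application: robust decisions

Let the loss $L_x$ depend on a decision $x$, and use the subscript $x$ for the corresponding values.

In capacity provisioning, $L_x(\xi)=U(f(\xi)-x)$, and one seeks the least capacity $x^*(c)=\inf\{x:V_x(c)\le b\}$ that meets a credit budget $b$. Since $R_x$ is nonincreasing in $x$, bisection locates $\hat x=\inf\{x:R_x\le b\}$. If $f$ is concave and $p_J\le0.1$, Theorem 1 gives $x^*(1)\le\hat x\le x^*(36)$.

For vector decisions, a coarser bound preserves convexity in $x$. With $m_k$ and $\omega_k$ from (3), define

$$
\bar R(x):=\inf_{Q\succeq0}\Big\{\operatorname{tr}Q+\sum_k\ \sup_{m_k|z|^2\le1}\big[\omega_kL_x(z)-m_kz^\top Qz\big]\Big\}.
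$$

**Corollary 2 (A convex outer problem).** *Let $\mathcal X$ be convex, and suppose that $L_x(z)$ is convex in $x\in\mathcal X$ and quasiconcave in $z$. Then $\bar R$ is convex and*

$$
V_x(1)\le\bar R(x)\le W_x(32.4)\qquad(x\in\mathcal X).
$$

*Any minimizer $\hat x$ of $\bar R$ over $\mathcal X$ therefore satisfies $V_{\hat x}(1)\le\inf_{x\in\mathcal X}W_x(32.4)$.*

The corollary covers $L_x(z)=U(f(x,z))$ with $f$ convex in $x$ and concave in $z$, and with $U$ nondecreasing, convex and piecewise linear. Each inner supremum is then the largest of finitely many concave maximizations over a ball. It also covers contract design for a fixed concave cost, where $x\ge0$ lists the increments of a tiered credit schedule.

## 5. Conclusion

For quasiconcave and quasiconvex losses, worst-case DU under mean–covariance ambiguity is captured by a convex program up to a universal enlargement of the second-moment bound. The envelope is taken in the moment matrix, and it requires no curvature of the utility or the distortion.

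The constants are not optimized. With only a few percentiles, the elementary inequality $R\le R_{\rm pct}\le W(J)$, obtained by adding $J$ laws in Lemma 1(b), is stronger than Theorem 1. The content of the theorem is that the factor stays bounded as the problem grows. We leave open the best universal constants, an efficient sampler for Lemma 2, and the corresponding theory for the best case.

## Appendix A. Proofs for Sections 2 and 3

We use two standard facts about a measure $\lambda$ with mass $m>0$, finite second moment and barycenter $\bar z$. First, $m\bar z\bar z^\top\preceq S(\lambda)$. Second, if $\lambda$ is concentrated on a convex Borel subset of $\mathbb R^d$, then $\bar z$ belongs to that set.

For $0<p\le m$, the *top part* $\lambda^{[p]}\le\lambda$ is the submeasure of mass $p$ with the largest losses, with ties split proportionally. It increases with $p$ and satisfies

$$
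\lambda^{[p]}(L\ge t)=\min\{p,\lambda(L\ge t)\}\quad\text{for all }t.
$$

### A.1. Proof of Lemma 1

(a) The matrix $I-\Gamma(\lambda)$ is positive semidefinite with a positive corner entry. It is therefore the moment matrix of a multiple of a possibly degenerate Gaussian law. Add that measure to $\lambda$.

(b) The law $P=\lambda^{[p_J]}+(1-p_J)\delta_0$ has $S(P)\preceq cI$ and $t_P(p_j)\ge s_j$ for all $j$.

(c) The first inequality is immediate. For the second, let $S(P)\preceq cI$ and put $m=p_J$. Let $b$ and $A$ be the first and second moments of $P^{[m]}$. Since $bb^\top\preceq mA$,

$$
A+\frac{bb^\top}{1-m}\preceq\frac{A}{1-m}\preceq\frac{c}{1-m}I.
$$

Add to $P^{[m]}$ a Gaussian measure of mass $1-m$ centered at $-b/(1-m)$, with covariance chosen to fill the gap between the two ends of this inequality. The resulting law has mean zero and covariance $cI/(1-m)$. None of the $J$ quantiles has decreased. ∎

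### A.2. Proof of Proposition 1

(a) Given $P$ with $\Gamma(P)=I$, put $B_j=\Gamma(P^{[p_j]})$ and $t_j=t_P(p_j)$, with $P^{[0]}=0$. The measure $P^{[p_j]}-P^{[p_i]}$ is concentrated on $\{L\ge t_j\}$. Thus $t_j\le\ell(B_j-B_i)$, and $(t,B)$ is feasible with value $M(P)$.

Conversely, let $(t,B)$ be feasible for the program with $\ell$, and let $\varepsilon>0$. Choose $\lambda_j$ of mass $p_j-p_{j-1}$ on $\{L\ge t_j-\varepsilon\}$ with $\Gamma(\lambda_j)\preceq B_j-B_{j-1}$. Complete $\sum_j\lambda_j$ to a law $P$ by Lemma 1(a). Since $t_1\ge\dots\ge t_J$, we have $t_P(p_j)\ge t_j-\varepsilon$ for every $j$.

(b) By Lemma 1(a), $\ell\le\sup_{\Gamma(P)=I}t_P(p_j)$ on $\mathcal K_{p_j}$. The same bound holds for $\hat\ell$, so the constraints with $i=0$ give $R\le R_{\rm pct}$.

Now let $L\ge0$ and let $(t,B)$ be feasible in (2). Since $\hat\ell\ge0$, we may assume $t_j\ge0$. Average the measures in a nearly optimal decomposition of $B_j-B_{j-1}$. This gives $\lambda_j$ of mass $p_j-p_{j-1}$ with $\Gamma(\lambda_j)\preceq B_j-B_{j-1}$ and average loss at least $t_j-\varepsilon$. Complete $\sum_j\lambda_j$ to a law $P$.

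Let $\tau$ equal $t_j$ on $(p_{j-1},p_j]$ and zero beyond $p_J$. The integral $\int_0^st_P$ is the largest integral of $L$ over a submeasure of $P$ of mass $s$. Filling that mass with $\lambda_1,\lambda_2,\dots$ in order shows that $\int_0^st_P\ge\int_0^s(\tau-\varepsilon)$ for every $s$. The derivative of $g^*$ is nonnegative and nonincreasing, so, with $t_{J+1}=0$,

$$
\int t_P\,\mathrm dg^*+\varepsilon g^*(1)\ge\int\tau\,\mathrm dg^*=\sum_j(t_j-t_{j+1})g^*(p_j)\ge\sum_jw_jt_j.
$$

Let $\varepsilon\downarrow0$.

(c) If $J=1$, then $R_{\rm pct}=V(1)$. Now let $L$ be concave, and let $(m,b^\top)$ be the first row of $B$. For an admissible $\lambda$, the matrix $B-\Gamma(\lambda)\succeq0$ has a zero corner entry and hence a zero first row. So $\lambda$ has barycenter $b/m$, and $\ell(B)=L(b/m)$. This function is concave on $\mathcal K_m$, so $\hat\ell=\ell$. ∎

### A.3. Proof of Lemma 2

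For $N\in\mathbb Z_+^n$, put $A(N)=\sum_aN_av_av_a^\top$. Let $\Delta(N)=\det(I-A(N)/u)$ if $A(N)\prec uI$, and let $\Delta(N)=0$ otherwise. Tilt independent Poisson variables by $\Delta^2$:

$$
\mathbb P(N)=\frac{\Delta(N)^2}{Z(x)}\prod_a\frac{x_a^{N_a}}{N_a!}.
$$

The normalizing constant satisfies $1\le Z(x)\le e^{\sum_ax_a}$. On the support of this law, $A=A(N)$ takes finitely many values and $A\prec uI$. There we define

$$
G=G(N)=(uI-A)^{-1},\qquad r_a=v_a^\top Gv_a.
$$

Let $e_a$ be the $a$th unit vector. We have $A+v_av_a^\top\prec uI$ exactly when $r_a<1$. The determinant lemma and the Sherman–Morrison formula give

$$
\Delta(N+e_a)=\Delta(N)(1-r_a)_+,\qquad G(N+e_a)v_a=\frac{Gv_a}{1-r_a}\quad\text{if }r_a<1.
$$

Shifting the summation index gives the discrete Georgii–Nguyen–Zessin identity

$$
\mathbb E[N_aF(N)]=x_a\,\mathbb E\big[(1-r_a)_+^2F(N+e_a)\big].
$$

Apply it to $F=Gv_av_a^\top G$, set to zero where $\Delta=0$. The factor $(1-r_a)^2$ cancels both denominators, so

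$$
\mathbb E[GAG]=\sum_ax_a\,\mathbb E\big[\mathbf 1_{\{r_a<1\}}Gv_av_a^\top G\big]\preceq\rho\,\mathbb E[G^2].
$$

Since $GAG=uG^2-G$, it follows that $(u-\rho)\mathbb E[G^2]\preceq\mathbb E[G]$. Let $\gamma$ be the largest eigenvalue of $\mathbb E[G]$, with unit eigenvector $\zeta$. Then

$$
\gamma^2=|\mathbb E[G]\zeta|^2\le\mathbb E|G\zeta|^2\le\frac{\gamma}{u-\rho}.
$$

Hence $\mathbb Er_a\le\gamma\le1/(u-\rho)$. Termwise differentiation and Jensen's inequality now give

$$
\frac{\partial\log Z}{\partial x_a}=\mathbb E(1-r_a)_+^2\ge\Big(1-\frac1{u-\rho}\Big)^2. \tag{4}
$$

The hypothesis of the lemma is preserved when coordinates of $x$ decrease, so (4) holds at every $x'$ with $0\le x'\le x$.

Let $x^0$ be obtained from $x$ by setting the coordinates in $E$ to zero. The probability in the lemma equals $Z(x^0)/Z(x)$. Integrating (4) along the segment from $x^0$ to $x$ finishes the proof. ∎

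### A.4. Proof of Theorem 1

By Lemma 1(c) and Proposition 1(a), it remains to show that $R\le W(c)$.

**Step 1: From the relaxation to lotteries.** A *plan* assigns to each scale $k$ a finite set $\mathcal A_k$ of items. An item $a\in\mathcal A_k$ consists of a probability $y_a>0$, a level $h_a$, and a measure $\lambda_a$ of mass $m_k$ on $\{L\ge h_a\}$. We require

$$
\sum_{a\in\mathcal A_k}y_a=1,\qquad S(\lambda_a)\preceq I,\qquad\sum_k\sum_{a\in\mathcal A_k}y_aS(\lambda_a)\preceq I. \tag{5}
$$

The value of the plan is $\sum_k\omega_k\sum_{a\in\mathcal A_k}y_ah_a$.

Let $(t,B)$ be feasible in (2), and let $\varepsilon>0$. The constraint $t_{j_k}\le\hat\ell(B_{j_k}-B_{j_{k-1}})$ supplies items for scale $k$ with $\sum_ay_ah_a\ge t_{j_k}-\varepsilon$. They satisfy $S(\lambda_a)\preceq I$ because the envelope is taken over $\mathcal K_{m_k}$. The last condition in (5) follows by telescoping. Since $t_j\le t_{j_k}$ throughout scale $k$, this plan has value at least $\sum_jw_j(t_j-\varepsilon)$.

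It therefore suffices to prove that **every plan has value at most $W(c)$.**

**Step 2: A sufficient rounding property.** Fix $\theta\in(0,1)$. Order the items of each scale by decreasing level. After splitting one item into two copies if necessary, an initial segment has total probability exactly $\theta$. Call its members *upper items*. Put

$$
\pi_k(h):=\sum_{a\in\mathcal A_k:\,h_a\ge h}y_a,\qquad\lambda^0:=\frac1\theta\sum_{a\text{ upper}}y_a\lambda_a.
$$

Then $S(\lambda^0)\preceq I/\theta$. If $\pi_k(h)\ge\theta$, all upper items of scale $k$ have level at least $h$, so $\lambda^0(L\ge h)\ge m_k$. If $\pi_k(h)<\theta$, all items counted by $\pi_k(h)$ are upper.

Suppose that a random finite measure $\Lambda$ satisfies

$$
S(\Lambda)\preceq CI\ \text{ always},\qquad\mathbb P\big(\Lambda(L\ge h)\ge m_k\big)\ge\pi_k(h)\ \text{ whenever }\pi_k(h)<\theta. \tag{6}
$$

Let $H_k$ be the largest level $h_a$, $a\in\mathcal A_k$, for which $(\lambda^0+\Lambda)(L\ge h_a)\ge m_k$. The lowest level always qualifies. We have $\mathbb P(H_k\ge h_a)\ge\pi_k(h_a)$ for every $a\in\mathcal A_k$, so $\mathbb EH_k\ge\sum_{a\in\mathcal A_k}y_ah_a$. Thus, in some realization, $\sum_k\omega_kH_k$ is at least the value of the plan.

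Every $j$ in scale $k$ satisfies $p_j<2p_{j_k}\le4m_k$. Applying Lemma 1(b) to $4(\lambda^0+\Lambda)$ gives

$$
\text{value of the plan}\le W\big(4C+4/\theta\big). \tag{7}
$$

**Step 3: Quasiconcave losses.** Take $\theta=5/9$. For $a\in\mathcal A_k$, let $z_a$ be the barycenter of $\lambda_a$ and put $v_a=\sqrt{m_k}\,z_a$. Then $L(z_a)\ge h_a$ and $v_av_a^\top\preceq S(\lambda_a)$.

By (5), Lemma 2 applies with $x_a=3.3\,y_a$, $\rho=3.3$ and $u=6.3$. Set

$$
\Lambda=\sum_k\sum_{a\in\mathcal A_k}N_am_k\delta_{z_a}.
$$

Then $S(\Lambda)\preceq6.3\,I$ and

$$
\mathbb P\big(\Lambda(L\ge h)\ge m_k\big)\ge1-\exp\big(-\tfrac{22}{15}\pi_k(h)\big).
$$

The inequality $1-e^{-22s/15}\ge s$ holds at $s=0$. It holds at $s=5/9$ because $22/27>\log(9/4)$, and hence on the interval between them by concavity. So (6) holds with $C=6.3$, and (7) gives $c=4(6.3+1.8)=32.4$.

**Step 4: Quasiconvex losses.** Take $\theta=1/2$. Each scale independently draws one upper item, choosing $a$ with probability $2y_a$. Let $\chi_a$ indicate that $a$ is drawn. Draws of different items of the same scale are disjoint events. The probability condition in (6) therefore follows from

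$$
\mathbb P\big(\Lambda(L\ge h_a)\ge m_k\mid\chi_a=1\big)\ge\tfrac12\quad\text{for every upper item }a\in\mathcal A_k. \tag{8}
$$

We build $\Lambda$ in rounds $n=0,1,\dots$, all of which use the same draw. In round $n$, put $\beta=2^{-n}$. There is a deterministic set of *active* items. Each active $a\in\mathcal A_k$ has a deterministic measure $\lambda_a^n$ of mass $m_k$ on $\{L\ge h_a\}$, and the matrices $A_a=S(\lambda_a^n)$ satisfy

$$
A_a\preceq\beta I,\qquad\sum_{a\text{ active}}y_aA_a\preceq\beta I. \tag{9}
$$

In round zero all upper items are active, with their original measures.

Let $A=\sum_{a\text{ active}}\chi_aA_a$. This is a sum of independent matrices $X_k$, one for each scale, with $0\preceq X_k\preceq\beta I$ and $\sum_k\mathbb EX_k\preceq2\beta I$. Hence $\sum_k\mathbb EX_k^2\preceq2\beta^2I$. Conditioning on $\chi_a=1$ fixes one summand and leaves a mean of at most $3\beta I$. Expanding the square in each case gives

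$$
\mathbb E[A^2]\preceq6\beta^2I,\qquad\mathbb E[A^2\mid\chi_a=1]\preceq11\beta^2I. \tag{10}
$$

Put $u=6\beta$. Obtain $T$ by applying the function $x\mapsto\min\{1,\sqrt{u/x}\}$, with value one at zero, to the eigenvalues of $A$. Let $D=I-T$. For $x>u$ and $s=\sqrt{u/x}$,

$$
u(1-s)^2\le x(1-s)^2=\frac{x^2}{u}s^2(1-s)^2\le\frac{x^2}{16u}.
$$

Consequently,

$$
TAT\preceq uI,\qquad DAD\preceq\frac{A^2}{16u},\qquad D^2\preceq\frac{A^2}{16u^2}. \tag{11}
$$

Writing $\#$ for the image of a measure, round $n$ contributes

$$
\Lambda_n=2\sum_{a\text{ active}}\chi_a\,(2T)_\#\lambda_a^n,\qquad S(\Lambda_n)=8\,TAT\preceq48\beta I.
$$

Say that $a$ *succeeds* if $\lambda_a^n\{z:L(2Tz)\ge h_a\}\ge m_k/2$. If this event has probability at least $1/2$ given $\chi_a=1$, then $\Lambda_n$ already ensures (8) for $a$, and $a$ becomes inactive.

Otherwise $a$ stays active. Every $z$ is the midpoint of $2Tz$ and $2Dz$, so quasiconvexity gives

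$$
\max\{L(2Tz),L(2Dz)\}\ge L(z).
$$

Whenever $a$ fails, the measure $(2D)_\#\lambda_a^n$ therefore gives mass at least $m_k/2$ to $\{L\ge h_a\}$. The deterministic measure $\mathbb E[(2D)_\#\lambda_a^n\mid\chi_a=1]$ thus gives that set mass at least $m_k/4$. Restrict it to the set and rescale it to mass $m_k$. The scaling factor is at most four, so the resulting measure $\lambda_a^{n+1}$ satisfies

$$
S(\lambda_a^{n+1})\preceq16\,\mathbb E[DA_aD\mid\chi_a=1].
$$

By (9), (10) and (11),

$$
S(\lambda_a^{n+1})\preceq16\beta\,\mathbb E[D^2\mid\chi_a=1]\preceq\tfrac{11}{36}\beta I.
$$

Since $\mathbb P(\chi_a=1)=2y_a$, we also have

$$
\sum_{a\text{ still active}}y_aS(\lambda_a^{n+1})\preceq8\,\mathbb E[DAD]\preceq\tfrac12\beta I.
$$

Thus (9) holds in the next round.

Stop at the first $n$ with $J2^{-n}\le1$. In that final round, contribute $\sum_{a\text{ active}}\chi_a\lambda_a^n$ unchanged. It has second moment at most $I$ and ensures (8) for all remaining items. The sum $\Lambda$ of all contributions satisfies (6) with $C=96+1$. By (7), we may take $c=4(97+2)=396$.

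**Step 5: General losses.** Use $\theta=1/2$ and the draw from Step 4. Let $\Lambda=\sum_a\chi_a\lambda_a$ if this measure has second moment at most $(u+1)I$, and let $\Lambda=0$ otherwise.

The matrix Chernoff inequality (Tropp 2012, Theorem 1.1) implies the following. If $X_k$ are independent $d\times d$ matrices with $0\preceq X_k\preceq I$ and $\sum_k\mathbb EX_k\preceq2I$, then

$$
\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge u\Big)\le d(2e/u)^u\qquad(u\ge2).
$$

Given $\chi_a=1$, apply this to the other scales. With probability at least $1/2$ their total has norm at most $u$, and item $a$ adds at most one. Thus (8) holds with $C=u+1$, and (7) gives $c=4u+12$. ∎

### A.5. Proof of Corollary 1

Let $g_n(s)=\sum_jw_j\mathbf 1_{\{s\ge p_j\}}$ for the $n$th grid. The corresponding criterion in Definition 1 equals $\int_0^\infty g_n(P(L>t))\,\mathrm dt$. Since $g_\varphi$ is left-continuous, $g_n\uparrow g_\varphi$. By monotone convergence, $V_\varphi(1)$ and $W_\varphi(c)$ are the suprema over $n$ of their grid versions. Theorem 1 gives the first claim.

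If $\varphi$ is convex, then $g_\varphi$ is concave and $g_n^*\le g_\varphi$. Proposition 1(b) then gives $R_\varphi\le V_\varphi(1)$.

If $\varphi$ vanishes on $[0,\alpha]$, then $g_\varphi$ is constant on $[1-\alpha,1]$. The construction in Lemma 1(c), with $m=1-\alpha$, does not decrease $M_\varphi$. ∎

### A.6. Proof of Theorem 2

The three parts share one construction. Given Borel sets $F_1,\dots,F_J$ and $\eta\in(0,1/4]$, put

$$
p_j=\eta^{J+1-j},\qquad h_j=(2J)^{-j},\qquad w_j=1/h_j,\qquad L(z)=\max_jh_j\mathbf 1_{F_j}(z).
$$

Let $C_j=F_1\cup\dots\cup F_j=\{L\ge h_j\}$ and $C_0=\emptyset$. Say that $P$ *hits* $j$ if $P(C_j)\ge p_j$.

Suppose that $P(C_{j-1})<p_j$ for all $j$. Then an index that is hit contributes exactly one to $M(P)$, and any other index contributes at most $1/(2J)$. Hence

$$
M(P)\le\#\{j:P\text{ hits }j\}+\tfrac12. \tag{12}
$$

**(a)** Take $F_j=[(2p_j)^{-1/2},\infty)$ and $\eta=1/(8c)$. If $\mathbb E_P\xi^2\le c$, Markov's inequality gives $P(C_{j-1})\le p_j/2$. For each hit $j$, the set $C_j\setminus C_{j-1}$ then contributes at least $1/4$ to $\mathbb E_P\xi^2$. By (12), $W(c)\le4c+1/2$.

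On the other hand, a two-point law with mean zero and variance one can place mass $p_j$ at $\sqrt{(1-p_j)/p_j}\in F_j$. So $R_{\rm pct}\ge J$, and we choose $J>K(4c+1)$.

Finally, pick $z_0>\sqrt{c/p_1}$ and raise $L$ to a large value $H$ on $[z_0,\infty)$. This interval has probability less than $p_1$ under every law with $\mathbb E_P\xi^2\le c$, so $W(c)$ is unchanged. But $R_{\rm env}\ge H\,g^*(1/(1+z_0^2))$, which tends to infinity with $H$.

**(b)** Let $r\ge5$, $J=2r^2$, $c=r/5$ and $\eta=1/(8c)$. Index the coordinates by the $r$-element subsets $E$ of $\{1,\dots,J\}$, and take

$$
F_j=\{z:|z_E|\ge(2p_j)^{-1/2}\text{ for every }E\ni j\}.
$$

If $S(P)\preceq cI$, then $P(C_{j-1})\le2c\sum_{i<j}p_i\le p_j/2$. If $P$ hit all members of some $E$, we would have $\mathbb E_P\xi_E^2\ge r/4>c$. So $P$ hits at most $r-1$ indices, and $W(c)<r$.

Let $\Pi_j$ project onto the coordinates $E\ni j$, so that $\sum_j\Pi_j=rI$. We claim that

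$$
t_j=\frac{h_j}{r},\qquad B_j=\operatorname{diag}\Big(p_j,\ \frac1{2r}\sum_{l\le j}\Pi_l\Big)
$$

is feasible in (2). Only the envelope constraints need checking. Fix $i<j$, and put $m=p_j-p_i$ and $A=\frac1{2r}\sum_{i<l<j}\Pi_l\preceq\frac12I$. Then

$$
B_j-B_i=\tfrac1r\operatorname{diag}\big(m,A+\tfrac12\Pi_j\big)+\big(1-\tfrac1r\big)\operatorname{diag}(m,A),
$$

and both matrices on the right lie in $\mathcal K_m$. Spread mass $m$ uniformly over the vectors with entries $\pm(2p_j)^{-1/2}$ in the coordinates $E\ni j$ and zero elsewhere. This measure shows that $\ell\ge h_j$ at the first matrix. Since $\ell\ge0$, the claim follows.

Thus $R\ge J/r=2r>W(c)$. The construction uses $\binom{2r^2}{r}\le(2er)^r$ coordinates, and unused coordinates may be added. For large $d$ we can therefore take $r$ of order $\log d/\log\log d$.

**(c)** Take a graph on $\{1,\dots,J\}$ with no isolated vertices and with independence number $\alpha$. Index the coordinates by its edges. Let $v_j$ be the unit vector proportional to the indicator of the edges at $j$. Choose a rational vector $z_j$ that is a positive multiple of $v_j$ and satisfies

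$$
1-2\eta\le p_j|z_j|^2\le1-\eta.
$$

Set $F_j=C_j=\operatorname{conv}\{z_1,\dots,z_j\}$, so that $L$ is quasiconcave. We take $\eta$ small enough that $12J\sqrt\eta<1$.

For a maximum independent set $\mathcal I$, the vectors $z_j$ with $j\in\mathcal I$ are orthogonal. Apply Lemma 1(b) to $\delta_0+\sum_{j\in\mathcal I}p_j\delta_{z_j}$, and then Lemma 1(c) with $p_J=\eta$. This gives $\alpha\le W(1-\eta)\le V(1)$.

Conversely, let $S(P)\preceq cI$ with $1\le c\le2$. The vectors $z_i$ have nonnegative inner products, so every $z\in C_j$ satisfies $|z|^2\ge(1-2\eta)/(Jp_j)$. Applying this to the barycenter of $P$ on $C_{j-1}$ gives

$$
P(C_{j-1})\le4J\eta\,p_j<p_j/2.
$$

Suppose that $P$ hits $j$. Then $C_j\setminus C_{j-1}$ has mass at least $(1-4J\eta)p_j$. The barycenter of $P$ on this set is a convex combination $\bar z_j=\sum_{i\le j}\gamma_iz_i$ with $|\bar z_j|^2\le4/p_j$. Since $\gamma_i|z_i|\le|\bar z_j|$, we get $\gamma_i\le3\sqrt\eta$ for $i<j$. Hence $\bar z_j\ge(1-3J\sqrt\eta)z_j$ coordinatewise.

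If $P$ hits two adjacent vertices $i$ and $j$, let $\zeta$ be the unit vector along $v_i+v_j$. Its entries are nonnegative, and $\langle\zeta,v_i\rangle^2+\langle\zeta,v_j\rangle^2=1+\langle v_i,v_j\rangle$. Adding the contributions of the two disjoint sets gives

$$
c\ge\mathbb E_P\langle\zeta,\xi\rangle^2\ge(1-12J\sqrt\eta)\big(1+\langle v_i,v_j\rangle\big). \tag{13}
$$

For adjacent vertices, $\langle v_i,v_j\rangle\ge1/J$ in every graph, and $\langle v_i,v_j\rangle\ge1/3$ if the maximum degree is at most three. An inverse-polynomial choice of $\eta$ therefore contradicts (13) in two cases: for $c=1$ in any graph, and for fixed $c<4/3$ in graphs of maximum degree three. In both cases the indices that are hit form an independent set, and (12) gives

$$
\alpha\le V(1)\le W(c)\le\alpha+\tfrac12.
$$

All data have polynomial bit length. Computing $\alpha$ is NP-hard for graphs of maximum degree three (Garey et al. 1976), and isolated vertices can be deleted first. Approximating $\alpha$ within $J^{1-\varepsilon}$ is NP-hard for general graphs and every fixed $\varepsilon\in(0,1)$ (Zuckerman 2007). There, adding a vertex adjacent to all others removes isolated vertices without changing $\alpha$. Both claims follow. ∎

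## Appendix B. Proofs for Section 4

### B.1. Proof of Proposition 2

Let $\mathcal M_k=\sum_l\mathcal M(P_{kl})$, which is a convex cone. We first show that, for $B\in\mathcal K_m$,

$$
\ell(B)\ge h_k\iff B\in\mathcal M_k.
$$

If $\ell(B)\ge h_k$, there is an admissible measure $\lambda$ on $\{L\ge h_k\}$, because $L$ has finitely many values. Split it among the polyhedra $P_{kl}$. The moment matrix of each piece lies in the corresponding $\mathcal M(P_{kl})$. The remainder $B-\Gamma(\lambda)\succeq0$ has a zero first row and can be added to any piece.

Conversely, take a matrix in $\mathcal M(P_{kl})$ with first row $(m',b^\top)$. If $m'>0$, it dominates $\Gamma(m'\delta_{b/m'})$, and $b/m'\in P_{kl}$. If $m'=0$, it dominates the moment matrix of the zero measure. Summing over $l$ gives an admissible measure.

Now take a convex combination in Definition 3 and merge the terms on which $\ell$ has the same value $h_k$. This gives weights $y_k$ and matrices $Y_k\in\mathcal M_k$ with

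$$
Y_k\preceq y_kI,\qquad (Y_k)_{00}=y_km,\qquad \sum_kY_k=B.
$$

Conversely, these constraints force $y_k\ge0$ and $\sum_ky_k=1$. They also give $Y_k=0$ if $y_k=0$, and $Y_k/y_k\in\mathcal K_m\cap\mathcal M_k$ otherwise. The two suprema are therefore equal. The maximum is attained because the feasible set of $(y_k,Y_{kl})$ is compact. ∎

### B.2. Proof of Corollary 2

The expression minimized in $\bar R(x)$ is jointly convex in $(x,Q)$, so $\bar R$ is convex.

Fix $x$. Replacing each item of a plan by the point mass at its barycenter $z_a$, with level $L_x(z_a)$, preserves (5) and does not lower the value. The supremum of the values of all plans is therefore

$$
\sup\Big\{\sum_k\omega_k\,\mathbb EL_x(Z_k):\ m_k|Z_k|^2\le1,\ \sum_km_k\,\mathbb E[Z_kZ_k^\top]\preceq I\Big\},
$$

taken over finitely supported random vectors $Z_k$.

This problem is linear in the laws of the $Z_k$ and has a finite value. The choice $Z_k=0$ satisfies the matrix constraint strictly. By Slater's theorem, its value equals that of its Lagrangian dual, which is $\bar R(x)$. Proposition 1(a) and Step 1 of Appendix A.4 give $V_x(1)\le R_x\le\bar R(x)$. Steps 2 and 3 give $\bar R(x)\le W_x(32.4)$. ∎
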